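# The Number of Seeds Opened by the Knowledge Gradient under Compound Sphericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knowledge Gradient for Common Random Numbers chooses both a solution and the seed with which to simulate it. Pearce, Poloczek and Branke conjectured that it never opens a new seed when seeds add only a constant offset and white noise, provided that the domain is continuous or the white noise is absent. We disprove both cases and find the true growth rate in the first. With known hyperparameters and positive offset and noise variances, the expected number of seeds used in $N$ evaluations is $\Theta(N^{1/2-1/(4\nu)})$ for a Matérn prior of half-integer smoothness $\nu$ on an interval. It is $N^{1/2+o(1)}$ for a squared exponential prior on a box of any dimension. The upper bounds hold for every sequence of outputs. The lower bounds come from an event of positive probability on which the optimum is at a vertex, and they apply to every policy that collects a fixed fraction of the best one-step value. Without white noise, four solutions suffice for a counterexample.

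## 1 Introduction

We study the maximization of an expensive target $f$ through a simulator whose output at solution $x$ and seed $s$ is
$$\theta(x,s)=f(x)+o_s+w_s(x). \tag{1}$$
Here $o_s$ is a random offset and $w_s$ is white noise, a structure known as *compound sphericity*. The Knowledge Gradient for Common Random Numbers of Pearce, Poloczek and Branke [1] evaluates the pair $(x,s)$ that most increases the expected peak of the posterior mean of $f$. It may return to an old seed or open a new one.

Under (1) a new seed looks wasteful. Offsets do not move the maximizer, and on a continuous domain a single seed supplies unlimited independent noise. Section 6.1 of [1] accordingly conjectures that the best values on old and new seeds always satisfy
$$\mathrm{KG}^{\rm old}_n>\mathrm{KG}^{\rm new}_n \tag{2}$$
if the domain is continuous or there is no white noise. It supports this with experiments and with a proof for an approximate acquisition function without white noise.

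We show that (2) fails, and we determine how often. With white noise and fixed hyperparameters, the number $M_N$ of seeds used in $N$ evaluations behaves as follows under the prior.

| Kernel of $f$ | Domain | $\mathbb E M_N$ |
|---|---|---|
| Matérn 1/2 | interval | $\Theta(1)$ |
| Matérn 3/2 | interval | $\Theta(N^{1/3})$ |
| Matérn 5/2 | interval | $\Theta(N^{2/5})$ |
| Matérn, half-integer $\nu$ | interval | $\Theta(N^{1/2-1/(4\nu)})$ |
| squared exponential | box in $\mathbb R^d$ | $N^{1/2+o(1)}$ |

The rates stay the same if a new seed must be better by any fixed factor before it is opened, so inserting a constant into (2) does not repair it. What survives is that the fraction of evaluations that open a seed is at most $N^{-1/2+o(1)}$.

The mechanism is that the prior of $f$ is not invariant under adding a constant. Its level therefore carries information about its slope, and new seeds measure the level. As the old seeds lose their value, this indirect information repeatedly becomes the best on offer.

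Section 2 reviews related work and Section 3 defines the problem. Section 4 collects properties of the surrogate model, and Section 5 gives the matching bounds. Section 6 treats the case without white noise and compares the results with [1]. Section 7 concludes. Longer proofs are in the appendix.

## 2 Literature Review

Chen, Ankenman and Nelson [2] studied kriging with constant noise correlation. Xie, Frazier and Chick [3] combined common random numbers with the correlated Knowledge Gradient [4], using a new seed at every step. The choice between old and new seeds in this setting, and conjecture (2), are due to [1]. We know of no earlier resolution of the conjecture, or of any growth rate for the number of seeds.

On finite sets, Ryzhov [5] derived limiting allocations of the Knowledge Gradient by comparing Gaussian tail exponents, and Li and Gao [6] gave finite-time bounds. Bect, Bachoc and Ginsbourger [7] proved consistency on continuous domains by a supermartingale argument. Lemma 4 adapts the ideas of [5] and [7].

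Our bounds depend on how well the equation $\int k(x,y)\,d\beta(y)=1$ can be solved by a measure $\beta$. This equation goes back to Grenander's work on estimating a constant mean [8]. Dette, Pepelyshev and Zhigljavsky [9] give optimal estimators for smooth Matérn kernels, which involve derivatives at the endpoints. The function space of the squared exponential kernel is described in [10].

We also use Vitale's extension of the Sudakov–Fernique inequality [11], in the form of [12, Theorem 1.2]. If Gaussian vectors $U,V$ have equal means and $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iV_i$. The inequality passes to continuous processes on a box by taking increasing finite subsets.

## 3 Problem Definition

In (1), let $f\sim\mathrm{GP}(0,k)$ with $k(x,x)=\sigma^2$, let $o_s\sim N(0,\eta^2)$, and let $w_s(x)\sim N(0,\sigma_w^2)$, all independent. The hyperparameters are known. Except in Section 6.1, we assume $\eta,\sigma_w>0$ and consider two cases, with length scales removed by rescaling.

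- **Matérn.** $X=[0,a]$ and $\nu=p-\frac12$ for an integer $p\ge1$. The kernel has Fourier transform $c_0(1+\omega^2)^{-p}$. It is $e^{-|x-y|}$ times a polynomial of degree $p-1$ in $|x-y|$. As a function of $|x-y|>0$ it is positive with negative derivative.
- **Squared exponential (SE).** $X\subset\mathbb R^d$ is a compact box with nonempty interior, and $k(x,y)=\sigma^2e^{-|x-y|^2/2}$.

A policy starts from a fixed nonempty initial design and never repeats a pair $(x,s)$. After $n$ evaluations, $S^n$ is the set of seeds used, $M_n=|S^n|$, and $\mu^n$ is the posterior mean of $f$. A subscript $n$ on an expectation, variance or covariance refers to the posterior. The acquisition function of [1] is
$$\mathrm{KG}_n(x,s)=\mathbb E_n\big[\max_X\mu^{n+1}\,\big|\,(x,s)^{n+1}=(x,s)\big]-\max_X\mu^n .$$
Let $\mathrm{KG}^{\rm old}_n$ and $\mathrm{KG}^{\rm new}_n$ be its suprema over pairs with $s\in S^n$ and $s\notin S^n$, and let $\mathrm{KG}^*_n$ be the larger of the two.

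Since $\mathrm{KG}_n$ drops to zero at observed pairs, its supremum need not be attained. We therefore use two conditions on the steps after the initial design.

- **(A)** A new seed is opened only when $\mathrm{KG}^{\rm new}_n\ge\mathrm{KG}^{\rm old}_n$.
- **(B)** For a fixed $\gamma>0$, the chosen pair has value at least $\gamma\,\mathrm{KG}^*_n$.

An exact maximizer satisfies both, and both can always be met when $\gamma<1$.

Positive constants $c,C$ may change from line to line. They depend on the model and the initial design, but not on $n$ or $N$.

## 4 The Surrogate Model under Compound Sphericity

### 4.1 Posterior Updates

Posterior covariances depend only on the evaluated pairs $(x^i,s^i)$, so we compute them as for a fixed design. Write
$$g_s(x)=f(x)+o_s,\qquad g_i=g_{s^i}(x^i),\qquad Y_i=g_i+w_i,$$
where the $w_i$ are independent $N(0,\sigma_w^2)$ variables. For a variable $U$ that is jointly Gaussian with the model, define the function
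$$[U](x)=\operatorname{Cov}_n(f(x),U).$$
Let $H$ be the reproducing kernel Hilbert space of $k$ on $X$. Since $[U]=\operatorname{Cov}_0(f(\cdot),U-\mathbb E_nU)$, we have
$$\|[U]\|_H^2\le\operatorname{Var}_nU. \tag{3}$$

Put
$$v_s(x)^2=\operatorname{Var}_ng_s(x)+\sigma_w^2,\qquad b_{x,s}=[g_s(x)]/v_s(x).$$
Then $\|b_{x,s}\|_H\le1$ and $v_s(x)^2\le\bar v^2:=\sigma^2+\eta^2+\sigma_w^2$. For a new seed, $[g_s(x)]=[f(x)]$ and $v_{\rm new}(x)^2=\operatorname{Var}_nf(x)+\eta^2+\sigma_w^2$. At every unobserved pair,
$$\mathrm{KG}_n(x,s)=G_n(b_{x,s}),\qquad G_n(b):=\mathbb E\max_X(\mu^n+Zb)-\max_X\mu^n,$$
where the expectation is over $Z\sim N(0,1)$.

The functional $G_n$ is nonnegative, convex, even, Lipschitz in the supremum norm, and unchanged by adding a constant to $b$. It vanishes only on constants: to see this, restrict the maximum to a maximizer of $\mu^n$ and a point where $b$ takes a different value. By continuity, $G_n(b_{x,s})\le\mathrm{KG}^*_n$ also at observed pairs.

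The seeds enter through the variable
$$W=\eta^{-2}\sum_{s\in S^n}o_s=\eta^{-2}\sum_{s\in S^n}\big(g_s(x)-f(x)\big), \tag{4}$$
which has $\operatorname{Cov}_0(W,Y_i)=1$ for every $i$. For a signed measure $\beta$ on $X$ with total variation $\|\beta\|$, put $K\beta=\int k(\cdot,y)\,d\beta(y)$. Thus $\langle u,K\beta\rangle_H=\int u\,d\beta$. The first lemma writes $K\beta$ in terms of posterior updates.

**Lemma 1.** *For $\psi=K\beta$ and any $t\in\mathbb R$,*
$$\psi=\int[f(y)]\,d\beta(y)+t[W]+\sigma_w^{-2}\sum_{i=1}^n(\psi(x^i)+t)\,[g_i].$$

*Proof.* The variable $U=\int f\,d\beta+tW-\sigma_w^{-2}\sum_i(\psi(x^i)+t)w_i$ is uncorrelated with every $Y_j$. Hence $[U]=\operatorname{Cov}_0(f(\cdot),U)=\psi$. Since $Y_i$ is observed, $[w_i]=-[g_i]$. $\square$

Taking $t=0$ shows that the updates $b_{x,s}$ cannot all be constant. Therefore $\mathrm{KG}^*_n>0$.

### 4.2 Approximating a Constant

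Lemma 1 is most useful when $t=-1$ and $\psi$ is close to $1$. The next two lemmas, proved in Appendix A.1, supply such functions. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Supremum norms are taken over $X$.

**Lemma 2.** *In the Matérn case with $p\ge2$, let $0<h\le h_0:=\min(1,a/4)$.*

*(a) Let $P$ be a polynomial of degree less than $p$ with $|P^{(j)}|\le Ch^{-j}$ on $[0,2h]$ for all $j$. Then $u(x)=\chi(x/h)e^xP(x)$ equals $K\lambda$ for a measure $\lambda$ on $[h,2h]$, with*
$$\|u\|_\infty\le C,\qquad\|\lambda\|\le Ch^{1-2p},\qquad\lambda(X)=c_0^{-1}\int_{\mathbb R}u.$$

*(b) There is a function $\phi_h=K\beta_h=1+e_h(x)+e_h(a-x)$, where $e_h$ vanishes beyond $2h$ and $\|e_h'\|_\infty\le Ch^{p-1}$, such that*
$$\|\beta_h\|\le Ch^{1-p},\qquad\|\phi_h-1\|_\infty\le Ch^p,\qquad\|\phi_h-1\|_H\le Ch^{1/2}.$$
*In particular, $1\in H$.*

**Lemma 3.** *In the SE case there are measures $\beta$, depending on $n$, with*
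$$\|\beta\|\le n^{1/2+o(1)},\qquad\|K\beta-1\|_\infty+\|\nabla K\beta\|_\infty\le n^{-1/2+o(1)}.$$

## 5 Seeds Opened by the Knowledge Gradient

### 5.1 Lower Bound

Let $\mathcal V$ be the event that, for some vertex $z$ of $X$ and some $c>0$,
$$f(z)-f(x)\ge c|x-z|\quad\text{for all }x\in X.$$

**Theorem 1.** *Let the kernel be SE, or Matérn with $\nu\ge3/2$, and let the policy satisfy (B). Then $\mathbb P(\mathcal V)>0$, and almost surely on $\mathcal V$,*
$$\liminf_{N\to\infty}\frac{M_N}{N^{1/2-1/(4\nu)}}>0\quad\text{(Matérn)},\qquad M_N\ge N^{1/2-o(1)}\quad\text{(SE)}.$$

Translate and reflect the coordinates so that $z=0$ and $X$ lies in the positive orthant. Define
$$|b|_*=\sup_{x\ne0}\frac{|b(x)-b(0)|}{|x|},\qquad B_n=\sup_{x,s}|b_{x,s}|_*,$$
where $s$ ranges over old and new seeds. Let $b_n$ be the update function of the pair chosen at step $n+1$.

The proof has three steps, each for the kernels of Theorem 1, given in Appendices A.2–A.4. The first says that the policy nearly maximizes $|b|_*$.

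**Lemma 4.** *We have $\mathbb P(\mathcal V)>0$. Under (B), almost surely on $\mathcal V$, there is a random $c>0$ such that $|b_n|_*\ge cB_n$ for all large $n$.*

Such choices use up the posterior variance quickly, so $B_n$ must become small.

**Lemma 5.** *Let $\kappa=1/(2\nu-1)$ in the Matérn case, and let $\kappa\in(0,1)$ be arbitrary in the SE case. Under (B), almost surely on $\mathcal V$, there is a random $A<\infty$ such that*
$$\min_{1\le n\le N}B_n\le AN^{-1/(1+\kappa)}\quad\text{for all large }N.$$

However, no design can make $B_n$ that small with few seeds.

**Lemma 6.** *(a) In the Matérn case, for every $A\ge1$ there is $c>0$ such that, for all large $N$, every design with $1\le n\le N$ and $B_n\le AN^{-1+1/(2\nu)}$ has $M_n\ge cN^{1/2-1/(4\nu)}$.*

*(b) In the SE case, for every $\kappa>0$ and all large $N$, every design with $1\le n\le N$ has $M_nB_n\ge N^{-1/2-\kappa}$.*

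*Proof of Theorem 1.* Apply Lemma 6 at the time $n$ supplied by Lemma 5, and use $M_N\ge M_n$. In the Matérn case, $1/(1+\kappa)=1-1/(2\nu)$. In the SE case, let $\kappa$ decrease to zero along a sequence. $\square$

### 5.2 Upper Bound

The matching upper bound makes no assumption about the true objective.

**Theorem 2.** *Let the policy satisfy (A). Uniformly over all sequences of outputs,*
$$M_N\le CN^{1/2-1/(4\nu)}\quad\text{(Matérn, }\nu\ge1/2\text{)},\qquad M_N\le N^{1/2+o(1)}\quad\text{(SE)}.$$

To avoid computing the acquisition function, we use it to define
$$\|b\|_n=\inf\{t>0:G_n(b/t)\le\mathrm{KG}^*_n\}.$$
By the properties of $G_n$, this is a continuous seminorm on $C(X)$ that vanishes on constants. Every update has $\|b_{x,s}\|_n\le1$. Convexity gives $G_n(b)\le\|b\|_n\mathrm{KG}^*_n$ whenever $\|b\|_n\le1$.

The next lemma shows that any good approximation of the constant function limits the number of seeds.

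**Lemma 7.** *If $\mathrm{KG}^{\rm new}_n\ge\mathrm{KG}^{\rm old}_n$, then every $\phi=K\beta$ satisfies*
$$M_n\le C\big(1+\|\beta\|+n\|\phi-1\|_\infty+\|\phi\|_n\big).$$

*Proof.* Let $m=M_n$. Each old seed has been observed at least once, so $\operatorname{Var}_no_s\le\eta^2-\eta^4/\bar v^2$. The average of the old offsets has posterior variance at most $\eta^2/m$. Hence
$$\frac1m\sum_{s\in S^n}v_s(x)^2\le v_{\rm new}(x)^2-\frac{\eta^4}{\bar v^2}+\frac{2\sigma\eta}{\sqrt m}.$$
Once $m$ exceeds a constant, the average of the $v_s(x)$ is therefore at most $v_{\rm new}(x)-c_1$, where $c_1=\eta^4/(4\bar v^3)$. By (4),
$$\|[f(x)]\|_n\le\frac1m\sum_{s\in S^n}\|[g_s(x)]\|_n+\frac{\eta^2}m\|[W]\|_n\le v_{\rm new}(x)-c_1+\frac{\eta^2}m\|[W]\|_n.$$
If also $m>2\eta^2\|[W]\|_n/c_1$, every update on a new seed has seminorm at most $1-c_1/(2\bar v)$. This gives $\mathrm{KG}^{\rm new}_n<\mathrm{KG}^*_n$, contrary to the hypothesis.

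Thus $m\le C(1+\|[W]\|_n)$. Lemma 1 with $t=-1$ bounds $\|[W]\|_n$ by $\|\phi\|_n+C(\|\beta\|+n\|\phi-1\|_\infty)$. $\square$

Appendix A.5 proves Theorem 2 by inserting the functions of Section 4.2. Together with Theorem 1 and Fatou's lemma, this gives the table in the introduction. For $\nu=1/2$, the lower bound is simply $M_N\ge1$.

**Corollary 1.** *Every policy satisfying (A) and (B) has $\mathbb EM_N=\Theta(N^{1/2-1/(4\nu)})$ in the Matérn case and $\mathbb EM_N=N^{1/2+o(1)}$ in the SE case.*

## 6 Comparison with Previous Work

### 6.1 Full Correlation

The other case of conjecture (2) has $\sigma_w=0$ and allows finite $X$. For data on one seed, Lemma 5 of [1] concerns the approximation of [13], which maximizes only over the evaluated solutions and the proposed one. That approximation never compares two unevaluated solutions. The following example shows that the lemma does not extend to the exact acquisition function.

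**Theorem 3.** *Let $\sigma_w=0$ and $\eta>0$, let $k$ be the SE kernel on $\mathbb R$, and put $q=\sigma^2\eta^2/(\sigma^2+2\eta^2)$. For every*
$$L<\sqrt{\frac{\sigma^2+q}{\eta^2+q}}$$
*there are a four-point set $X$, a design of two evaluations on one seed, and a nonempty open set of outputs on which $\mathrm{KG}^{\rm new}_2>L\,\mathrm{KG}^{\rm old}_2$.*

The proof is in Appendix A.6. Thus (2) can fail with positive probability whenever $\eta<\sigma$, and the ratio is unbounded as $\eta/\sigma\to0$.

### 6.2 Reported Seed Reuse

In the simulation benchmarks of [1], the compound spheric algorithm opened no new seeds. Our results do not contradict this. Those runs had at most 1000 evaluations, discretized the inner maximization and refitted the hyperparameters. Theorem 1 is asymptotic and concerns the exact acquisition function with an optimum at a vertex. In our setting, Theorem 2 confirms that the frequency of seed reuse tends to one.

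## 7 Conclusion

Under compound sphericity with the smooth priors considered here, the Knowledge Gradient opens polynomially many seeds in expectation. The exponent is set by the cost of approximating a constant with the kernel.

The results concern one-step value and do not assert that the extra seeds improve the final recommendation. Outside $\mathcal V$, including at interior optima, we have proved only the upper bound, and the pathwise growth rate there remains open.

## Appendix A Proofs of Statements

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By Fourier inversion, a Schwartz function $u$ on $\mathbb R$ is the convolution of the kernel with the density $c_0^{-1}(1-D^2)^pu$, where $D=d/dx$. The operator $(1-D^2)^p$ annihilates $e^{\pm x}P(x)$ when $\deg P<p$.

In (a), this density is therefore supported on $[h,2h]$, where it is bounded by $Ch^{-2p}$. Its integral is $c_0^{-1}\int u$, because the derivative terms integrate to zero.

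For (b), let $P$ be the Taylor polynomial of $e^{-x}$ at zero of degree $p-1$, and set
$$e_h(x)=\chi(x/h)\big(e^xP(x)-1\big).$$
Since $e^xP(x)-1=O(x^p)$, we have $|e_h^{(j)}|\le Ch^{p-j}$ on $[-2h,2h]$ for $0\le j\le2p$. The function $\phi_h$ equals $e^xP(x)$ for $x\le0$ and its mirror image for $x\ge a$. It is thus a Schwartz function whose density is supported in $X$, with total variation at most $C(1+h\cdot h^{-p})\le Ch^{1-p}$.

On $X$, the function $e_h$ agrees with $\chi(-x/h)e_h(x)$. The latter is supported in $[-2h,2h]$ and has Sobolev norm at most $Ch^{1/2}$ in $W^{p,2}(\mathbb R)$. This norm is equivalent to the kernel norm on $\mathbb R$, and restriction to $X$ does not increase the kernel norm. $\square$

*Proof of Lemma 3.* Centre $X$ at the origin, so that it contains a centred ball of some radius $r>0$. Chebyshev's bound for polynomial extrapolation, applied on lines through the origin, gives
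$$|P(y)|\le(1+2|y|/r)^j\,\|P\|_\infty\qquad(y\in\mathbb R^d)$$
for polynomials of total degree less than $j$. For a standard normal vector $\xi$, it follows that $|\mathbb EP(\xi)|\le C^jj^{j/2}\|P\|_\infty$. By the Hahn–Banach and Riesz theorems, some measure $\beta'$ on $X$ with $\|\beta'\|\le C^jj^{j/2}$ has the same moments of degree less than $j$ as $\xi$.

Set $d\beta=\sigma^{-2}e^{|y|^2/2}d\beta'$. Since $\mathbb Ee^{x\cdot\xi}=e^{|x|^2/2}$,
$$K\beta(x)-1=e^{-|x|^2/2}\sum_{i\ge j}\frac1{i!}\Big(\int(x\cdot y)^i\,d\beta'(y)-\mathbb E(x\cdot\xi)^i\Big).$$
On $X$, the $i$th term and its gradient are at most $C^i(\|\beta'\|+i^{i/2})/i!$. The sum of these bounds is at most $C^jj^{-j/2}$. Take the least $j$ with $j^j\ge n$. Then $C^j=n^{o(1)}$ and $j^j=n^{1+o(1)}$. $\square$

### A.2 Proof of Lemma 4

**Positive probability.** The paths of $f$ lie in $C^1(X)$, and $\mathbb E\|f\|_{C^1}<\infty$ by Fernique's theorem. The restriction of $\psi=k(\cdot,(-1,\dots,-1))$ to $X$ belongs to $H$, and all its partial derivatives are at most $-c$ there. For large $t$, with positive probability, all partial derivatives of $f+t\psi$ are negative throughout $X$. By the Cameron–Martin theorem, the laws of $f+t\psi$ and $f$ are equivalent. Hence $\mathbb P(\mathcal V)>0$.

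**Consistency.** The martingale $\mu^n=\mathbb E_nf$ converges almost surely in $C^1(X)$ to a limit $\mu^\infty$. The expected values of the chosen pairs telescope, so (B) gives
$$\gamma\sum_n\mathbb E\,\mathrm{KG}^*_n\le\mathbb E\max_Xf<\infty,$$
where the sum starts after the initial design. Thus $\mathrm{KG}^*_n\to0$ almost surely.

The unit ball of $H$ is relatively compact in $C(X)$. For fixed $x$, every limit point $b$ of the new-seed updates at $x$ has $G_\infty(b)=0$, where $G_\infty$ is defined from $\mu^\infty$. Every such $b$ is constant, so the oscillation of $[f(x)]$ tends to zero.

Consequently $\operatorname{Var}_n(f(x)-f(y))\to0$ for all $x,y$, almost surely and, by bounded convergence, in mean. It follows that $\mu^\infty-f$ is almost surely a constant function. On $\mathcal V$, for all large $n$,
$$c|x|\le\mu^n(0)-\mu^n(x)\le C|x|\qquad(x\in X). \tag{5}$$
For the rest of this proof, constants may depend on $\gamma$ and on the sample path.

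**Comparison of values.** Let $\|b\|_H\le1$ and $\tau=|b|_*>0$. Functions in the unit ball of $H$ have uniformly bounded and uniformly $\frac12$-Hölder gradients. In particular, $\tau\le C$.

There is a point $x$ with
$$|x|\ge c\tau^2,\qquad|b(x)-b(0)|\ge\tau|x|/2.$$
To find it, start from a point whose difference quotient has absolute value at least $3\tau/4$. If its norm is below $c\tau^2$, move it outward along its ray until the norm equals $c\tau^2$. For small $c$ it stays in $X$, and the Hölder bound shows that its quotient changes by at most $\tau/4$.

For a lower bound on $G_n(b)$, restrict the maximum to $\{0,x\}$. For an upper bound, use the left side of (5). This gives
$$c\tau^2\,\mathbb E(\tau Z/2-C)^+\le G_n(b)\le\operatorname{diam}(X)\,\mathbb E(\tau|Z|-c)^+.$$
Since $\tau$ is bounded, Gaussian tail estimates yield
$$e^{-C/\tau^2}\le G_n(b)\le Ce^{-c/\tau^2}.$$
By (B), $\gamma e^{-C/B_n^2}\le Ce^{-c/|b_n|_*^2}$. Taking logarithms and using $B_n\le C$ gives $|b_n|_*\ge cB_n$. $\square$

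### A.3 Proof of Lemma 5

Let $\varepsilon_0$ be a deterministic bound on all $B_n$. We first prove that, for every sequence of evaluated pairs,
$$B_n\le\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\sum_{t\ge n}|b_t|_*^2\le C\varepsilon^{1-\kappa}. \tag{6}$$

Let $L$ be a finite linear combination of point values and of derivatives that $f$ has in mean square. Gaussian updating gives $\operatorname{Var}_{t+1}Lf=\operatorname{Var}_tLf-(Lb_t)^2$. Hence
$$\sum_{t\ge n}(Lb_t)^2\le\operatorname{Var}_nLf. \tag{7}$$
Fix the first $n$ pairs, and let $\Phi(x)$ be $f(x)-f(0)$ minus its conditional expectation, viewed as an element of $L^2$. Orthogonal projection preserves the prior bounds on the mean-square derivatives and their increments. Also, with $u=[f(x)]-[f(0)]$,
$$\|\Phi(x)\|^2=u(x)-u(0)\le2\bar v\varepsilon|x|. \tag{8}$$

**SE case.** All derivatives of $\Phi$ are bounded, uniformly in the design. On a box, the Landau–Kolmogorov inequality states that
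$$\|u\|_{C^i}\le C\|u\|_\infty^{1-i/J}\|u\|_{C^J}^{i/J}\qquad(0\le i\le J).$$
Apply it to $\langle\Phi,e\rangle$ for unit vectors $e$, with $J\ge(d+1)/\kappa$. By (8), $\operatorname{Var}_n\partial^\ell f(x)\le C\varepsilon^{1-\kappa}$ for all multi-indices with $1\le|\ell|\le d+1$. Sobolev embedding gives
$$|b|_*^2\le\|\nabla b\|_\infty^2\le C\sum_{1\le|\ell|\le d+1}\int_X(\partial^\ell b)^2.$$
Summing over $b=b_t$ and using (7) proves (6).

**Matérn case.** The derivative $\Phi^{(p-1)}$ is $\frac12$-Hölder, uniformly in the design. Suppose that $\|\Phi\|\le Cr^\nu$ on an interval $I\subset X$ of length $r$. The Taylor polynomial of degree $p-1$ at any point of $I$ is then also bounded by $Cr^\nu$ on $I$. Equivalence of norms on polynomials gives $\|\Phi^{(j)}\|\le Cr^{\nu-j}$ on $I$ for $j<p$. Thus, for $x,y\in I$,
$$\|\Phi'(x)\|\le Cr^{\nu-1},\qquad\|\Phi'(x)-\Phi'(y)\|\le Cr^{\nu-3/2}|x-y|^{1/2}. \tag{9}$$
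The second inequality is the prior bound when $p=2$, and follows from the bound on $\Phi''$ otherwise.

Put $\Psi(x)=\Phi(x)/x$ and $u_t(x)=(b_t(x)-b_t(0))/x$. We have $\sup u_t^2\le u_t(a)^2+2\int_0^a|u_tu_t'|$. By (7) and the Cauchy–Schwarz inequality,
$$\sum_{t\ge n}|b_t|_*^2\le\|\Psi(a)\|^2+2\int_0^a\|\Psi\|\,\|\Psi'\|\,dx,\qquad\Psi'=\frac{\Phi'-\Psi}{x}.$$
The first term is at most $C\varepsilon$. Split the integral at $r_0=\min(a,\varepsilon^\kappa)$.

On $[0,r_0]$, (8) gives $\|\Phi\|\le Cr_0^\nu$. Since $\Psi(x)$ is the average of $\Phi'$ over $[0,x]$, (9) gives
$$\|\Psi(x)\|\le Cr_0^{\nu-1},\qquad\|\Psi'(x)\|\le Cr_0^{\nu-3/2}x^{-1/2}.$$
This part contributes at most $Cr_0^{2\nu-2}\le C\varepsilon^{1-\kappa}$.

For $r_0<x\le a$, set $r=(\varepsilon x)^{1/(2\nu)}$, which is at most $x$. Applying (8) and (9) on $[x-r,x]$ gives
$$\|\Psi(x)\|\,\|\Psi'(x)\|\le\frac{Cr^{2\nu-1}}{x^2}=\frac{C\varepsilon}{x(\varepsilon x)^{1/(2\nu)}}.$$
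If this range is nonempty, then $r_0=\varepsilon^\kappa$ and it contributes at most $C\varepsilon/r_0=C\varepsilon^{1-\kappa}$. This proves (6).

**Counting steps.** Let $n_1$ be a time after which the conclusion of Lemma 4 holds. Put $\varepsilon_j=2^{-j}\varepsilon_0$, and let $T_j$ be the first $n\ge n_1$ with $B_n\le\varepsilon_j$. Every step with $T_j\le t<T_{j+1}$ has $|b_t|_*\ge c\varepsilon_{j+1}$. By (6),
$$T_{j+1}-T_j\le C\varepsilon_j^{-1-\kappa},$$
where $C$ is now random. Therefore $T_j\le n_1+C\varepsilon_j^{-1-\kappa}$. Choose the largest $j$ for which this bound is at most $N$. $\square$

### A.4 Proof of Lemma 6

**(a) Matérn case.** Set $h=N^{-1/(2p-1)}$, so that $B_n\le Ah^{2p-2}$ and $\sqrt N=h^{1/2-p}$. We must show that $M_n\ge ch^{1-p}$. Let $r=\delta h$, where $\delta\in(0,1)$ will be fixed at the end. Until then, constants do not depend on $A$ or $\delta$, and $N$ is large in terms of $\delta$.

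By Lemma 2(a), the function $\zeta(x)=\chi(x/r)e^x(x/r)^{p-1}$ equals $K\lambda$ for a measure on $[r,2r]$ with $\|\lambda\|\le Cr^{1-2p}$. Integrating $\zeta$ separately over the two half-lines gives
$$\lambda(X)=c_0^{-1}(-1)^{p-1}(p-1)!\,r^{1-p}+O(r). \tag{10}$$

Let $F=\int(f(y)-f(0))\,d\lambda(y)$. For $U=f(x)$ or $U=g_s(x)$,
$$|\operatorname{Cov}_n(F,U)|\le2r\|\lambda\|\,\bar vB_n\le CA\delta^{2-2p}.$$
Together with (4), this gives
$$\|[F]\|_\infty\le CA\delta^{2-2p},\qquad|\operatorname{Cov}_n(F,W)|\le CM_nA\delta^{2-2p}. \tag{11}$$

Write $\mathbb E_nF=\sum_i\alpha_iY_i$. Then $[F]=K\lambda-\lambda(X)k(\cdot,0)-\sum_i\alpha_ik(\cdot,x^i)$. Hence
$$\langle[F],1\rangle_H=-\sum_i\alpha_i=\operatorname{Cov}_n(F,W).$$
With $u=\zeta-[F]$, we obtain
$$\lambda(X)=\langle\zeta,1\rangle_H=\operatorname{Cov}_n(F,W)+\langle u,1\rangle_H. \tag{12}$$

We now bound the last term. By (11), $\|u\|_\infty\le CA\delta^{2-2p}$. Lemma 1 with $t=0$ gives
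$$u=\lambda(X)[f(0)]-\sigma_w^{-2}\Big[\sum_i\zeta(x^i)w_i\Big].$$
By (3) and (10), $\|u\|_H\le C(r^{1-p}+\sqrt N)\le Ch^{1/2-p}$ for large $N$. Using Lemma 2(b) at scale $h'=\delta^{-3/2}h$,
$$|\langle u,1\rangle_H|\le\|\beta_{h'}\|\,\|u\|_\infty+\|1-\phi_{h'}\|_H\|u\|_H\le Ch^{1-p}\big(A\delta^{-(p-1)/2}+\delta^{-3/4}\big).$$

Combining this with (10)–(12) yields
$$CM_nA\delta^{2-2p}\ge h^{1-p}\Big(c\delta^{-(p-1)}-CA\delta^{-(p-1)/2}-C\delta^{-3/4}\Big).$$
Since $p\ge2$, the bracket is positive for a small enough $\delta$, depending only on $A$ and the model. This proves (a).

**(b) SE case.** All $o(1)$ terms below are uniform over designs. Let $\Sigma$ be the prior covariance matrix of the observations, and put
$$\alpha=\Sigma^{-1}\mathbf 1,\qquad Q=\sum_i\alpha_i,\qquad\phi=-[W]=\sum_i\alpha_ik(\cdot,x^i).$$
By (4), $\omega:=\|\phi-\phi(0)\|_\infty\le CM_nB_n$, so it suffices to bound $\omega$ from below. We have
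$$Q=\mathbf 1^\top\Sigma^{-1}\mathbf 1\ge\bar v^{-2},\qquad Q=\alpha^\top\Sigma\alpha\ge\|\phi\|_H^2+\sigma_w^2\|\alpha\|_2^2. \tag{13}$$

*The function $\phi$ is not small.* Let $J=\lceil\log N\rceil$ and
$$\psi(x)=e^{-|x|^2/2}\sum_{i\le J}\frac{(|x|^2/2)^i}{i!}.$$
Then $\|1-\psi\|_\infty\le C^J/J!\le1/N$ for large $N$. The kernel has the feature expansion given by the functions $\sigma x^\ell e^{-|x|^2/2}/\sqrt{\ell!}$, indexed by multi-indices $\ell$. In this expansion, $\psi$ has at most $(J+1)^d$ nonzero coefficients, each of the form $\sqrt{(2\ell)!}/(\sigma2^{|\ell|}\ell!)\le1/\sigma$. Thus $\|\psi\|_H\le N^{o(1)}$.

By (13), $\|\alpha\|_1\le\sqrt{NQ}/\sigma_w$. For large $N$, therefore,
$$Q=\langle\phi,\psi\rangle_H+\sum_i\alpha_i\big(1-\psi(x^i)\big)\le\|\phi\|_H\|\psi\|_H+Q/2.$$
Together with (13), this gives
$$Q\le N^{o(1)},\qquad\|\alpha\|_1\le N^{1/2+o(1)},\qquad\|\phi\|_H\ge N^{-o(1)}.$$
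Consequently
$$N^{-o(1)}\le\|\phi\|_H^2=\sum_i\alpha_i\phi(x^i)\le Q|\phi(0)|+\|\alpha\|_1\,\omega. \tag{14}$$

*The function $\phi$ is not nearly constant.* Let $\{t\mathbf e_1:0\le t\le a\}$ be an edge of $X$. For an even integer $j$, let $\Lambda u$ be $(j/a)^j$ times the $j$th forward difference at zero, with step $a/j$, of $t\mapsto e^{t^2/2}u(t\mathbf e_1)$. For smooth $u$, it equals the $j$th derivative of that function at some point of $[0,a]$. We have
$$\Lambda1\ge(j-1)!!\ge C^{-j}j^{j/2},\qquad|\Lambda k(\cdot,y)|\le C^j\ \ (y\in X),\qquad|\Lambda u|\le C^jj^j\|u\|_\infty.$$
The first bound holds because $e^{t^2/2}$ has nonnegative Taylor coefficients. The second follows from $e^{t^2/2}k(t\mathbf e_1,y)=\sigma^2e^{ty_1-|y|^2/2}$, and the third from the definition. Since $\phi(0)\Lambda1=\Lambda\phi-\Lambda(\phi-\phi(0))$,
$$|\phi(0)|\le C^j\big(j^{-j/2}\|\alpha\|_1+j^{j/2}\omega\big).$$

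Take the least even $j$ with $j^j\ge N^{1+\kappa}$. Then $C^j=N^{o(1)}$ and $j^j=N^{1+\kappa+o(1)}$, so (14) becomes
$$N^{-o(1)}\le N^{-\kappa/2+o(1)}+N^{(1+\kappa)/2+o(1)}\,\omega.$$
Hence $\omega\ge N^{-(1+\kappa)/2-o(1)}$, which proves (b). $\square$

### A.5 Proof of Theorem 2

We need two bounds on the seminorm. First, Lemma 1 with $t=0$ gives
$$\|K\beta\|_n\le C\big(\|\beta\|+n\|K\beta\|_\infty\big). \tag{15}$$
Second, if continuous functions satisfy $|u(x)-u(y)|^2\le\sum_{j=1}^J|\psi_j(x)-\psi_j(y)|^2$ for all $x,y\in X$, then
$$\|u\|_n\le J\max_j\|\psi_j\|_n. \tag{16}$$
To prove (16), take $t>J\max_j\|\psi_j\|_n$ and independent standard normals $Z_j$. The comparison inequality of Section 2 and convexity give
$$G_n(u/t)\le\mathbb E\max_X\Big(\mu^n+\sum_jZ_j\psi_j/t\Big)-\max_X\mu^n\le\frac1J\sum_jG_n(J\psi_j/t)\le\mathrm{KG}^*_n.$$

It suffices to bound $M_n$ whenever step $n+1$ opens a seed. By (A), Lemma 7 applies at all such times after the initial design.

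**Matérn, $p=1$.** Here $k(x,y)=\sigma^2e^{-|x-y|}$. The measure $\beta=(\delta_0+\delta_a+dx)/(2\sigma^2)$ satisfies $K\beta=1$ on $X$. Lemma 7 gives $M_n\le C$.

**Matérn, $p\ge2$.** Take $h=(h_0/2)n^{-1/(2p-1)}$ and $\phi=\phi_h$. By Lemma 2(b),
$$\|\beta_h\|+n\|\phi_h-1\|_\infty\le Ch^{1-p}.$$
To bound $\|\phi_h\|_n$, set $r=2h$ and
$$\psi_0(x)=2e^2\,\frac{k(x,a)}{k(0,a)},\qquad\psi(x)=\chi(x/r)\,e^x\frac xr+\big(1-\chi(x/r)\big)\psi_0(x).$$
The function $\psi_0$ is nondecreasing on $X$ and is at least $e^xx/r$ on $[0,2r]$. Differentiating shows that $\psi'\ge0$ on $X$ and $\psi'\ge1/r$ on $[0,r]$. Therefore $|e_h'|\le Ch^p\psi'$ on $X$, and so
$$|e_h(x)-e_h(y)|\le Ch^p|\psi(x)-\psi(y)|.$$

For $x\le a$, the function $e^{-x}\psi_0(x)$ is a polynomial of degree $p-1$. Lemma 2(a) thus applies to $\psi-\psi_0$ at scale $r$, while $\psi_0$ is a constant multiple of $K\delta_a$. By (15), $\|\psi\|_n\le C(h^{1-2p}+n)\le Cn$. By (16),
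$$\|e_h\|_n\le Cnh^p\le Ch^{1-p}.$$
The mirrored construction gives the same bound for $e_h(a-\cdot)$. Lemma 7 now yields $M_n\le Ch^{1-p}\le Cn^{1/2-1/(4\nu)}$.

**SE.** Centre $X$ at the origin and take $\phi=K\beta$ from Lemma 3. Choose $r>0$ with $r\mathbf e_j\in X$ for all $j$, and put $\psi_0=k(\cdot,0)$ and $\psi_j=k(\cdot,r\mathbf e_j)$. These functions are bounded away from zero on $X$, and
$$x_j=\frac r2+\frac1r\log\frac{\psi_j(x)}{\psi_0(x)}.$$
Hence $|x-y|^2\le C\sum_{j=0}^d|\psi_j(x)-\psi_j(y)|^2$. By (15), $\|\psi_j\|_n\le Cn$. By (16),
$$\|\phi\|_n\le Cn\|\nabla\phi\|_\infty\le n^{1/2+o(1)}.$$
Lemmas 3 and 7 give $M_n\le n^{1/2+o(1)}$. $\square$

### A.6 Proof of Theorem 3

Let $X=\{-R,0,\varepsilon,2R\}$ with $R\ge1$ and small $\varepsilon>0$. Evaluate $x^1=-R$ and $x^2=2R$ on seed 1, and let $\Sigma$ be the prior covariance matrix of the two outputs. Put
$$F=f(0)-f(\varepsilon),\qquad\Delta_i=\operatorname{Cov}_0(F,Y_i).$$
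As $\varepsilon\to0$,
$$\Delta_1\sim\varepsilon R\sigma^2e^{-R^2/2},\qquad\Delta_2\sim-2\varepsilon R\sigma^2e^{-2R^2}.$$

**A tie between the unevaluated solutions.** For $t>0$, consider the outputs $-t\Sigma(1/\Delta_1,1/|\Delta_2|)^\top$. The posterior mean is
$$\mu=-t\left(\frac{k(\cdot,x^1)}{\Delta_1}+\frac{k(\cdot,x^2)}{|\Delta_2|}\right),$$
so $\mu(0)=\mu(\varepsilon)$. As $\varepsilon\to0$, we have $\varepsilon R\mu(0)/t\to-3/2$. The corresponding limits at $x^1$ and $x^2$ are at most $-e^{R^2/2}$ and $-e^{2R^2}/2$, and both are below $-3/2$.

For small $\varepsilon$, the maximizers of $\mu$ are therefore exactly $0$ and $\varepsilon$, and their lead is proportional to $t$. By dominated convergence, as $t\to\infty$, the value of an unobserved pair with output $Y$ tends to
$$\frac{|\operatorname{Cov}_2(F,Y)|}{\sqrt{2\pi\operatorname{Var}_2Y}}. \tag{17}$$

**Comparison of the seeds.** Let $\varepsilon\to0$ and then $R\to\infty$. We have $\Delta_2/\Delta_1\to0$ and $\Sigma\to\sigma^2I+\eta^2\mathbf 1\mathbf 1^\top$. For $x\in\{0,\varepsilon\}$, we also have $\operatorname{Cov}_0(F,f(x))=O(\varepsilon^2)$ and $\operatorname{Cov}_0(g_1(x),Y_i)\to\eta^2$. The Gaussian conditioning formula then shows that both
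$$\frac{\operatorname{Cov}_2(F,g_1(x))}{\Delta_1}\quad\text{and}\quad\frac{\operatorname{Cov}_2(F,o_1)}{\Delta_1}\quad\text{tend to}\quad-\frac{\eta^2}{\sigma^2+2\eta^2},$$
while $\operatorname{Var}_2g_1(x)\to\sigma^2+q$ and $\operatorname{Var}_2o_1\to q$.

The only unobserved outputs on the old seed are $g_1(0)$ and $g_1(\varepsilon)$. Evaluating $x^1$ on a new seed returns $Y_1-o_1+o_2$. Its covariance with $F$ is asymptotically the same as theirs in absolute value, but its posterior variance tends to $\eta^2+q$. By (17), its value divided by $\mathrm{KG}^{\rm old}_2$ tends to $\sqrt{(\sigma^2+q)/(\eta^2+q)}$.

Choose $R$ large, then $\varepsilon$ small, then $t$ large, so that this ratio exceeds $L$. The finitely many values are continuous in the outputs, so the strict inequality holds on an open set. $\square$
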